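# Sublinear Sensitivity and Proximity Bounds for Integer Linear Programs with Integral Data and Arbitrarily Many Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Integer Linear Programs (ILPs) $\min\{c^\top x \mid Ax\le b,\ x\in\mathbb Z^n\}$, where $A$ is an integral matrix of rank $n$. Cook et al. (Math. Program., 1986) proved that, if an optimal integral solution exists, then every optimal fractional solution is within distance $n\cdot\operatorname{subDet}(A)$ of one. Here $\operatorname{subDet}(A)$ is the largest absolute subdeterminant. The bound is tight for fractional right-hand sides. For integral right-hand sides its tightness is an open question, and the published general improvements concern only the constant factor.

We show that the bound is not asymptotically tight. For integral $b$, the distance is $O(n^{1-\gamma}\cdot\operatorname{subDet}(A))$ with $\gamma=1/16000$. The bound is linear in the subdeterminant, and it holds for any number of inequalities and subdeterminants of any size. We prove the same bound for the sensitivity under a unit change of an integral right-hand side.

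## 1 Introduction

Many algorithms for ILPs look for an optimal solution near a point that is already known. Two measures determine how far such a search has to reach.

Let $A\in\mathbb Z^{m\times n}$ have rank $n$. Write $\operatorname{Sol.int}(A,b,c)$ for the set of optimal solutions of
$$\min\{c^\top x\mid Ax\le b,\ x\in\mathbb Z^n\},$$
and $\operatorname{Sol.frac}(A,b,c)$ for those of the linear relaxation. For sets $X,Y$, let $\operatorname{dist}(X,Y)=\sup_{x\in X}\min_{y\in Y}\|x-y\|_\infty$. In the notation of Berndt, Jansen and Lassota [5], the *sensitivity* and the *proximity* are
$$\begin{aligned}\operatorname{sens}(A,b,b',c)&=\operatorname{dist}(\operatorname{Sol.int}(A,b,c),\operatorname{Sol.int}(A,b',c)),\\ \operatorname{prox}(A,b,c)&=\operatorname{dist}(\operatorname{Sol.frac}(A,b,c),\operatorname{Sol.int}(A,b,c)).\end{aligned}$$
Let $\operatorname{subDet}_r(A)$ be the largest absolute $r\times r$ minor of $A$, with $\operatorname{subDet}_0(A)=1$. Put $\operatorname{subDet}(A)=\max_r\operatorname{subDet}_r(A)$. The classical bounds are due to Cook, Gerards, Schrijver and Tardos.

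**Proposition 1 (Theorem 1 in [8]).** *If $\operatorname{Sol.int}(A,b,c)\ne\emptyset$, then $\operatorname{prox}(A,b,c)\le n\cdot\operatorname{subDet}(A)$.*

**Proposition 2 (Theorem 5 in [8]).** *If the ILPs for $b$ and $b'$ have optimal solutions, then $\operatorname{sens}(A,b,b',c)\le(\|b-b'\|_\infty+2)\cdot n\cdot\operatorname{subDet}(A)$.*

Berndt et al. [5] asked whether these bounds remain tight on the instances that occur in algorithms, which in particular have integral right-hand sides. They gave examples with $d$ equations and entries at most $\Delta$ in which the measures are $\Delta^{\Theta(d)}$. This accounts for the growth of the subdeterminant, but leaves the factor $n$ open.

The known examples that need this factor in Proposition 1 use a fractional $b$. Celaya et al. [6] state the tightness for integral $b$ as an open question, and they reduce the factor to $(4n+2)/9$ for optimal vertices. We answer the question in the negative.

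Throughout, $\gamma=1/16000$, and $C$ denotes a suitable absolute constant. For a row vector $w\in\mathbb R^n$ we use a parameter from [6]:
$$\delta_w(A)=\max\{|\det(w,J)| : J\text{ consists of }n-1\text{ rows of }A\}.$$

**Theorem 1.** *Let $A\in\mathbb Z^{m\times n}$ have rank $n$, and let $b,b'\in\mathbb Z^m$ be such that both ILPs have optimal solutions. Then*
$$\operatorname{sens}(A,b,b',c)\le C\,n^{1-\gamma}\cdot\|b-b'\|_1\cdot\operatorname{subDet}(A).$$

**Theorem 2.** *Let $A\in\mathbb Z^{m\times n}$ have rank $n$, let $b\in\mathbb Z^m$, and let $\operatorname{Sol.int}(A,b,c)\neq\emptyset$. Then*
$$\operatorname{prox}(A,b,c)\le C\,n^{1-\gamma}\cdot\operatorname{subDet}(A).$$
*Moreover, for every optimal vertex $z$ of the relaxation there is one $x\in\operatorname{Sol.int}(A,b,c)$ with $|w(z-x)|\le Cn^{1-\gamma}\delta_w(A)$ for all $w$. In particular, $\|z-x\|_\infty\le Cn^{1-\gamma}\operatorname{subDet}_{n-1}(A)$.*

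Theorem 1 measures the change of $b$ in the $\ell_1$-norm, so it improves Proposition 2 when few entries change. We have not optimized $\gamma$, and $C$ is very large. The improvement is thus purely asymptotic.

**Splitting Long Vectors.** Both theorems follow from a statement without objective function or right-hand side.

**Theorem 3.** *Let $A\in\mathbb Z^{m\times n}$ have rank $n$, let $w\ne0$, and let $g\in\mathbb R^n$ satisfy $wg\ge Cn^{1-\gamma}\delta_w(A)$. Then there is $y\in\mathbb Z^n$ with $0<wy<wg$ such that, for every row $a$ of $A$,*
$$(ay)(ag)\ge0\qquad\text{and}\qquad|ay|\le\lceil|ag|\rceil .$$

Cook et al. decompose $g$ into at most $n$ circuits and take one whose coefficient is at least one. We deal with the case that all coefficients are smaller. Then many circuits are *heavy*, i.e., their $w$-value is nearly as large as possible. The rows that vanish on a heavy circuit behave as if their determinants were small, however large $\delta_w(A)$ is. We use this to cut heavy circuits into pieces, and we choose one piece per circuit so that the rounding errors cancel.

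The main difficulty is that the number of rows is unrestricted. Consider the system $x,x'\ge0$, $\sum_i x_i=\sum_j x'_j$ and $x_i+x'_j\le1$ for all $i,j$. It contains the all-$\frac12$ vector, but no integral point except $0$, since any two of its non-negative circuits compete for a row of capacity one. We show that such dense conflicts can be removed when $wg$ is large (Claim 3). We then cancel errors inside small groups of circuits, on which the relevant rows fall into few classes (Claims 8 and 9).

**Related Work.** The closest result is that of Celaya et al. [6]. Paat, Weismantel and Weltge [16] conjectured that for integral $b$ the proximity can be bounded independently of $n$. We do not settle this. Such bounds are known in special cases, for example for one equation [1] and for matrices whose maximal minors lie in $\{0,\pm r,\pm2r\}$ [6].

For programs with $d$ equations and non-negative variables, Eisenbrand and Weismantel [9] and Lee et al. [12] gave bounds in terms of $d$ instead of $n$. Kuhlmann and Xu [11] recently obtained sharp bounds for $d\le2$.

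Our proof borrows several ideas:

- Disjoint sets with equal sums are found through sunflowers, as by Erdős and Sárközy [10].
- Greedily chosen bases serve as a sparse certificate, as in Nagamochi and Ibaraki [15].
- The sampling arguments are in the spirit of Clarkson [7].
- Cutting a vector into almost equal pieces follows Baum and Trotter [3].
- Claim 5 is a partial colouring argument with an exponential potential, related to Levy, Ramadas and Rothvoss [14].

## 2 Splitting of Long Vectors

This section proves Theorem 3. Besides standard facts on linear programs and tail bounds, we use two published results. The symbol $\log$ denotes the binary logarithm.

**Proposition 3 ([13]).** *A set of non-zero vectors in $\mathbb Z^r$ that has rank $r$ and whose $r\times r$ determinants are at most $D$ in absolute value has at most $2r^2D^2$ elements.*

**Proposition 4 ([4], improving [2]).** *There is a constant $C_0$ such that, for $k,s\ge2$, every family of at least $(C_0k\log s)^s$ sets of size $s$ contains $k$ sets whose pairwise intersections all coincide.*

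Multiply rows by $-1$ so that $Ag\ge0$, and regard the rows as a set of distinct vectors. Put $\delta=\delta_w(A)>0$. We look for
$$y\in\mathbb Z^n\quad\text{with}\quad0<wy<wg\quad\text{and}\quad0\le Ay\le\lceil Ag\rceil.\tag{1}$$

Let $h=\lceil n^\gamma\rceil$, and let $k$ be the power of two with $h^{13}\le k<2h^{13}$. Until the last paragraph of this section, we assume that

- $n$ exceeds a large absolute constant $n_0$, so that in particular $k^{1200}\le n$;
- $wg\ge16n\delta/h$;
- no vector satisfies (1).

We will derive a contradiction. Every fixed power of $\log n$ is negligible compared with $h$.

### 2.1 Heavy Circuits

A vector $v$ *hits* a row $a$ if $av\ne0$. For a set $V$ of vectors, $\deg_V(a)$ counts the members that hit $a$, and $Z(V)$ is the set of rows hit by no member. Two rows are in the same *class modulo $Z$* if their difference lies in the span of $Z$. A *circuit* is a primitive vector $v\in\mathbb Z^n$ with $\operatorname{rk}Z(v)=n-1$.

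For a set $J$ of rows, let $\operatorname{sat}J=\mathbb Z^n\cap\operatorname{span}J$. If $J$ is independent, $\operatorname{ind}J$ is the index in $\operatorname{sat}J$ of the lattice generated by $J$. It equals the gcd of the maximal minors of $J$. For $J_0\subseteq J$ we have
$$\operatorname{ind}J=\operatorname{ind}J_0\cdot\big|\det(J\setminus J_0\text{ in the lattice }\operatorname{sat}J/\operatorname{sat}J_0)\big|.\tag{2}$$
If $J$ is a basis of $Z(v)$ for a circuit $v$, then the cofactor vector of $J$ is $\pm(\operatorname{ind}J)\,v$. Hence
$$|wv|\cdot\operatorname{ind}J=|\det(w,J)|\le\delta.\tag{3}$$

For $\ell\in\{h,k\}$, call a circuit $v$ *$\ell$-heavy* if $Av\ge0$ and $wv\ge\delta/\ell$.

**Claim 1.** *Let $0\le Ag'\le Ag$ and $wg'\ge16n\delta/\ell$. There is a set $\mathcal C$ of $\ell$-heavy circuits with $n/\ell\le|\mathcal C|\le n$ and $\frac8\ell\sum_{v\in\mathcal C}Av\le Ag'$.*

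*Proof.* By Carathéodory's theorem, $g'=\sum\lambda_vv$ with at most $n$ circuits, where $Av\ge0$ and $\lambda_v>0$. Keep the terms with $\lambda_v\,wv\ge8\delta/\ell$. They contribute at least $8n\delta/\ell$ to $wg'$.

Each kept term has $0<wv\le\delta$ by (3). It also has $\lambda_v<1$, as otherwise $v$ satisfies (1). Thus $\lambda_v\ge8/\ell$ and $wv\ge\delta/\ell$, and the term contributes less than $\delta$. ∎

**Claim 2.** *Let $v$ be $\ell$-heavy.*

*(a) Every independent $J\subseteq Z(v)$ has $\operatorname{ind}J\le\ell$.*

*(b) Let $J$ be a basis of $Z(v)$. For $j\in J$ define $r_j\in\mathbb R^n$ by $wr_j=0$, $jr_j=1$ and $j'r_j=0$ for $j'\in J-j$. Then all minors of the matrix $(ar_j)_{a,j}$, where $a$ ranges over all rows, are at most $\ell$ in absolute value.*

*(c) If $Z\subseteq Y\subseteq Z(v)$ and $r=\operatorname{rk}Y-\operatorname{rk}Z$, then $Y$ has at most $2r^2\ell^2$ non-zero classes modulo $Z$.*

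*(d) At most $n^{15}$ rows satisfy $av\le n^4$.*

*Proof.* Part (a) follows from (3). Each minor in (b) has the form $\pm\det(w,J')/\det(w,J)$, and $|\det(w,J)|\ge\delta/\ell$.

For (c), the image of $Y$ in $\operatorname{sat}Y/\operatorname{sat}Z\cong\mathbb Z^r$ has determinants at most $\ell$ by (2) and (a). Apply Proposition 3.

For (d), any $n$ rows $B$ satisfy
$$\det(B)\cdot wv=\sum_{a\in B}\pm(av)\det(w,B-a).$$
So the rows in question have determinants at most $n^5\ell\le n^6$, and Proposition 3 applies. If these rows have rank only $n-1$, use (c) instead. ∎

### 2.2 Removing Conflicts

Call a row *small* if $0<ag\le h$. There may be about $n^2$ small rows. We show that almost all of them can be avoided.

**Claim 3.** *There is $g'$ with $0\le Ag'\le Ag$ and $wg'\ge n\delta/(4h^{12})$ that hits at most $nh^{58}$ small rows.*

*Proof.* Put $\mu=h^{58}$ and $\rho=h^{15}$. For $j=1,\dots,\mu$, let $B_j$ be a basis of the small rows outside $B_1\cup\dots\cup B_{j-1}$. Let $B$ be the union of these sets. Every $B_j$ spans all small rows outside $B$, and $|B|\le\mu n$. So it suffices to make $g'$ vanish on a single $B_j$.

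*Sampling.* Take $\mathcal C$ from Claim 1 for $g$ and $\ell=h$. A small row has $\deg_{\mathcal C}(a)\le h^2$.

Let $\nu(t)$ be the expectation of $\dim\ker Z(V)$ for a uniform $t$-subset $V\subseteq\mathcal C$, and let $t_0=\lceil n/h^{10}\rceil$. Some $t\in(t_0,2t_0]$ satisfies $\nu(t)-\nu(t-1)\le n/t_0$. For $v\in V$ put $\rho_v=\operatorname{rk}Z(V-v)-\operatorname{rk}Z(V)$. Then
$$\mathbb E\sum_{v\in V}\rho_v=t(\nu(t)-\nu(t-1))\le2n.$$
A small row is hit at least twice with probability at most $h^6t^2/(2n^2)$. By Markov's inequality we can fix $V$ such that $\sum\rho_v\le6n$ and at most $2\mu h^6t^2/n$ rows of $B$ are hit at least twice.

Let $V'=\{v\in V:\rho_v\le12n/t\}$, so that $|V'|\ge t/2$. Put
$$Z=Z(V),\qquad F=\ker Z,\qquad x=\frac1h\sum_{v\in V'}v\in F.$$
Then $0\le Ax\le Ag$ and $wx\ge t\delta/(2h^2)$.

*Choosing $B_j$.* Call a row *rich* if its class modulo $Z$ has rank greater than $\rho$. Call it *poor* if it is hit by $x$ and is not rich.

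The rows hit by $v\in V'$ and by no other member of $V$ lie in $Z(V-v)$. By Claim 2(c) they form at most $2\rho_v^2h^2$ classes. By the same claim, such a class has at most $2\rho^2h^2$ members if its rank is at most $\rho$. Hence some $B_j$ has at most
$$\frac{2h^6t^2}{n}+\frac1\mu\cdot t\cdot2\Big(\frac{12n}t\Big)^2h^2\cdot2\rho^2h^2\le\frac{584\,t}{h^4}$$
poor rows. Here we used $n/h^{10}\le t\le4n/h^{10}$.

*Setting $B_j$ to zero.* Let $g'$ maximize $wg'$ subject to $g'\in F$, $0\le Ag'\le Ax$, and $ag'=0$ for $a\in B_j$. By linear programming duality, there are rows $J$ whose restrictions to $F$ form a basis of its dual space, and numbers $\pi_a$, such that $w=\sum_{a\in J}\pi_aa$ on $F$ and
$$wg'=\sum_{a\in J\setminus B_j}\max(\pi_a,0)\,ax\ \ge\ wx-\sum_{a\in J\cap B_j}|\pi_a|\,ax.\tag{4}$$

Let $J_0$ be a basis of $Z$. Then $J\cup J_0$ is a basis of $\mathbb R^n$. By Cramer's rule, the coefficients of $w$ in *any* basis of rows are at most $\delta$ in absolute value. In particular $|\pi_a|\le\delta$, so the poor rows cost at most $584\,t\delta/h^3$ in (4).

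Now let $a\in J$ be rich. For $a'$ in its class write
$$a'-a=\sum_{e\in J_0}\beta_e(a')\,e.$$
Let $o_{a,e}$ be the difference between the largest and the smallest value of $\beta_e$ on this class. The vectors $a'-a$ span a space of dimension at least $\rho$. Their coefficients are multiples of $1/\operatorname{ind}J_0$, and $\operatorname{ind}J_0\le h$. Thus $\sum_eo_{a,e}\ge\rho/h$.

Fix $e$. Replacing every rich $a\in J$ by some $a'$ from its class gives another basis of rows. It changes the coefficient of $e$ in $w$ by $-\sum_a\pi_a\beta_e(a')$. Comparing the two extreme choices gives $\sum_{a\text{ rich}}|\pi_a|\,o_{a,e}\le2\delta$. Summing over $e$ yields
$$\sum_{a\text{ rich}}|\pi_a|\le2nh\delta/\rho.$$

So the rich rows cost at most $2nh^2\delta/\rho\le2t\delta/h^3$ in (4). Altogether, $wg'\ge t\delta/(4h^2)\ge n\delta/(4h^{12})$. ∎

The vector $g'$ satisfies $wg'\ge16n\delta/k$. From now on, $\mathcal C$ is the set given by Claim 1 for $g'$ and $\ell=k$. It hits at most $nk^5$ small rows.

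Call a row *ordinary* if $av\le n^4$ for some $v\in\mathcal C$. By Claim 2(d) there are at most $n^{16}$ ordinary rows. We write
$$\|x\|=\max\{|ax|:a\text{ ordinary}\}.$$

**Claim 4.** *There is $U_0\subseteq\mathcal C$ of size $N\ge n/(2k^{10})$ such that $\deg_{U_0}(a)\le\max(1,ag/4)$ for all rows $a$.*

*Proof.* Sample the circuits independently with probability $k^{-9}$. Then delete every sampled circuit that hits a row violating the bound.

Fix a row $a$, and let $s=\lfloor\max(1,ag/4)\rfloor+1\ge2$. Then $\deg_{\mathcal C}(a)\le k\cdot ag/8\le ks/2$. The expected number of deletions caused by $a$ is at most
$$s\binom{\deg_{\mathcal C}(a)}{s}k^{-9s}\le s(2k^{-8})^s.$$
The small rows contribute at most $8n/k^{11}$ in total. The other ordinary rows that are hit have $s>h/4$ and contribute at most $1$ in total. A row that is not ordinary has $ag>4n$ and causes no deletion.

The expected size of the sample is at least $n/k^{10}$, and the claim follows. ∎

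### 2.3 Cutting Circuits into Pieces

We first show how to round a point while changing all ordinary rows only a little.

**Claim 5.** *Let $u\in\mathcal C$, $Y\subseteq Z(u)$ and $x\in\mathbb R^n$. There is $x'$ with $wx'=wx$ and $\|x'-x\|\le k^2/4$ such that*

- *$\lfloor ax\rfloor\le ax'\le\lceil ax\rceil$ for all $a\in Y$;*
- *the rows $a\in Y$ with $ax'\in\mathbb Z$ span $Y$.*

*Proof.* Let $I$ be the set of rows of $Y$ that are integral at $x$, and suppose $\nu=\operatorname{rk}Y-\operatorname{rk}I>0$. We give a step that at least halves $\nu$.

Extend a basis of $I$ by $\nu$ rows $J'$ to a basis of $Y$, and extend further to a basis of $Z(u)$. With the vectors from Claim 2(b), put $x(\xi)=x+\sum_{j\in J'}\xi_jr_j$ and $T_a=(ar_j/k)_{j\in J'}$. All minors of $T$ are at most $1$ in absolute value. The polytope
$$Q=\{\xi:\lfloor ax\rfloor\le ax(\xi)\le\lceil ax\rceil\text{ for all }a\in Y\}$$
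contains $0$ and lies in $[-1,1]^\nu$. Let $\xi^*$ minimize
$$\Psi(\xi)=\ln\sum_{a\text{ ordinary}}2\cosh(T_a\xi)-\frac{15}\nu\|\xi\|_2^2$$
over $Q$. From $\Psi(\xi^*)\le\Psi(0)$ we get $\|x(\xi^*)-x\|\le k(\ln(2n^{16})+15)$.

Let $s$ be the value of $\nu$ at $x(\xi^*)$, and suppose $s>\nu/2$. Then $\xi^*$ can be moved both ways inside $Q$ along every direction of an $s$-dimensional subspace.

The Hessian of the first term of $\Psi$ at $\xi^*$ is at most $H=\sum_a\pi_aT_a^\top T_a$ for some probability vector $\pi$. By the Cauchy–Binet formula, every principal $s\times s$ minor of $H$ is at most $1/s!$. So the $s$-th largest eigenvalue of $H$ is at most
$$\Big(\binom\nu s\Big/s!\Big)^{1/s}\le\frac{e^2\nu}{s^2}<\frac{30}\nu.$$
Hence $\Psi$ has negative second derivative along one of these directions. This contradicts minimality, so $s\le\nu/2$.

After at most $1+\log n$ steps we have $\nu=0$. The total change is $O(k\log^2n)\le k^2/4$. ∎

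Let $\operatorname{vol}Z$ be the largest value of $\operatorname{ind}J$ over the bases $J$ of $Z$. By (2) it is monotone in $Z$. By Claim 2(a), $1\le\operatorname{vol}Z(K)\le k$ for non-empty $K\subseteq\mathcal C$.

We say that $K$ *resolves* $v$ if some non-empty $K'\subseteq K$ satisfies
$$\operatorname{vol}Z(K')<2\operatorname{vol}Z(K'+v).$$

**Claim 6.** *Let $u\in K\subseteq\mathcal C$. There is a group $\mathcal M\subseteq\mathbb R^n$, containing $\mathbb Z^n+\mathbb Ru$ with index at most $k$, with the following property. Every $v\in\mathcal C$ resolved by $K$ is a sum of pieces $e_{v,1},\dots,e_{v,k}\in\mathcal M$ such that*
$$we_{v,i}=wv/k,\qquad\|e_{v,i}-v/k\|\le k^2,\qquad ae_{v,i}\in\{\lfloor av/k\rfloor,\lceil av/k\rceil\}\ \text{ for }a\in Z(K).$$

*Proof.* Let $J$ be a basis of $Z(u)$ that contains a basis of $Z(K)$. Put $\mathcal M=\{x:jx\in\mathbb Z\text{ for all }j\in J\}$. The index in question is $\operatorname{ind}J\le k$.

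Let $K'$ witness that $K$ resolves $v$, and put $Y=Z(K')$ and $Z=Z(K'+v)$. Suppose a point vanishes on $Z$ and is integral on a spanning subset of $Y$. We show that it is integral on all of $Y$. Take a basis of $Z$ of maximum index and extend it by integral rows to a basis of $Y$. The last factor in (2) is smaller than $2$, so it equals $1$. Thus every row of $Y$ is an integral combination of the added rows modulo $Z$.

Now let $x$ vanish on $Z$ and be integral on $Y$. Apply Claim 5 to $x/2$, the set $Y$ and a circuit of $K'$, and call the result $x'$. Both $x'$ and $x-x'$ vanish on $Z$. On each $a\in Y$ they take a value in $\{\lfloor ax/2\rfloor,\lceil ax/2\rceil\}$.

Start with $v$ and halve in this way $\log k$ times. Earlier errors are halved in each step. So we obtain $k$ vectors with sum $v$, each within $k^2/2$ of $v/k$. They have the required values on $w$ and on $Y\supseteq Z(K)$.

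Finally, apply Claim 5 with the row set $J$ to the $k-1$ proper partial sums of these vectors. Since $J$ is independent, the results lie in $\mathcal M$. Their values on $Z(K)$ do not change. Together with $0$ and $v$, their consecutive differences are the pieces. ∎

### 2.4 Cleaning the Family

Put
$$\tau_1=k^{108},\qquad\tau_2=k^{26},\qquad p=(\log n)^3/N,\qquad L_\tau(U)=\{a:\deg_U(a)\le\tau\}.$$
A *random core* of $U$ contains each member of $U$ independently with probability $p$.

**Claim 7.** *There is $U\subseteq U_0$ with $|U|\ge N/2$ and the following properties.*

*(a) With probability at least $1-1/n$, a random core of $U$ resolves every $v\in U$.*

*(b) For every integer $0\le\tau\le\tau_1$ and every $R\subseteq U$,*
$$\operatorname{rk}L_\tau(U\setminus R)-\operatorname{rk}\big(L_\tau(U)\cap Z(R)\big)\le2k^{119}|R|.$$

*Proof.* Let $p_0=8(1+\log k)/N$ and $\Phi(U)=\sum_{\tau=0}^{\tau_1}\operatorname{rk}L_\tau(U)$. Starting with $U=U_0$, apply the following rules as long as possible.

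1. Delete $v$ if a sample of $U$ with rate $p_0$ resolves $v$ with probability less than $1/2$.
2. Delete a set $R$ if $\Phi(U\setminus R)-\Phi(U)>k^{119}|R|$.

The potential $\Phi$ never decreases and is at most $n(\tau_1+1)$. So the second rule deletes at most $2n/k^{11}\le N/4$ circuits.

Suppose the first rule is used $r$ times. Draw $K\subseteq U_0$ with rate $p_0$. Count the circuits $v\in K$ that were deleted by the first rule and are not resolved by the members of $K$ remaining after that deletion. The expected count is at least $p_0r/2$.

On the other hand, insert the members of $K$ in reverse order of deletion, beginning with the undeleted ones. Every counted circuit, unless it is inserted first, at least halves $\operatorname{vol}Z(\cdot)$. So the count is at most $1+\log k$, and $r\le N/4$. Thus $|U|\ge N/2$.

A random core stochastically contains $\lceil2\log n\rceil$ independent samples of rate $p_0$. This gives (a) by a union bound.

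For (b), the second rule no longer applies, so
$$\operatorname{rk}L_\tau(U\setminus R)-\operatorname{rk}L_\tau(U)\le k^{119}|R|.$$
Choose a basis $J$ of $L_{\tau_1}(U)$ that contains a basis of each $L_\tau(U)$ with $\tau\le\tau_1$. Then
$$\Phi(U)=\sum_{a\in J}(\tau_1+1-\deg_U(a)),\qquad\Phi(U\setminus R)\ge\sum_{a\in J}(\tau_1+1-\deg_{U\setminus R}(a)).$$
So $R$ hits at most $k^{119}|R|$ rows of $J$. Intersecting $L_\tau(U)$ with $Z(R)$ therefore lowers its rank by at most this number. ∎

We fix this set $U$.

**Claim 8.** *Let $\tau\in\{\tau_1,\tau_2\}$ and $R\subseteq U$ with $|R|\le k^{356}$. Then $L_\tau(U\setminus R)$ has at most $k^{953}$ classes modulo $L_\tau(U)\cap Z(R)$.*

*Proof.* Choose one row from each class. Each is hit by at most $\tau$ members of $U\setminus R$. So some $v\in U\setminus R$ misses at least half of the chosen rows.

The missed rows lie in $Z(v)\cap L_\tau(U\setminus(R+v))$. They are pairwise distinct modulo $L_\tau(U)\cap Z(R+v)$, which is also contained in $Z(v)$. By Claim 7(b) for $R+v$ and Claim 2(c), there are at most $8k^{240}(|R|+1)^2+1$ of them. Twice this number is at most $k^{953}$. ∎

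### 2.5 Cancelling Errors in a Group

The pieces from Claim 6 may be negative on rows hit by the core. We now combine them so that this does not happen on rows of low degree. For $G\subseteq U$ write $\bar G=\frac1k\sum_{v\in G}v$.

**Claim 9.** *Let $\tau\in\{\tau_1,\tau_2\}$ and $V\subseteq R\subseteq U$, where $|V|=k^{15}\tau$ and $|R|\le k^{356}$. With probability at least $1/2$, a random core $K$ of $U$ is disjoint from $R$ and has the following property. There are a circuit $u\in K$, a set $G\subseteq V$ with $|G|\ge\tau$, vectors $f_1,\dots,f_k$ and reals $t_1,\dots,t_k$ such that, for all $j$:*

*(i) $f_j+t_ju\in\mathbb Z^n$ and $|t_j|\le n^{-8}$, and moreover $\sum_jt_j=0$.*

*(ii) $wf_j=w\bar G$ and $\|f_j-\bar G\|\le k^{10}\sqrt\tau$, and moreover $\frac1k\sum_jf_j=\bar G$.*

*(iii) Every row $a\in Z(K)\cup L_\tau(U\setminus R)$ satisfies*
$$af_j\ge-n^{-8}\qquad\text{and}\qquad|af_j-a\bar G|\le\deg_G(a)+n^{-8}.$$

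*Proof.* *The core.* Fix a basis $J$ of $L_\tau(U)\cap Z(R)$. Fix one representative of each class from Claim 8.

The core contains a member of $R$ or hits a representative with probability at most
$$p(k^{356}+k^{953}\tau)\le k^{1072}/n=o(1).$$
Let $Y$ be the set of rows of $J$ hit by $K$. Then $\mathbb E|Y|\le n\tau p=o(k^{11}\tau)$. So with probability $1-o(1)$, the core avoids $R$, misses all representatives, resolves all of $U$, and satisfies $|Y|\le k^{11}\tau$.

Fix such a core and any $u\in K$. Take $\mathcal M$ and the pieces from Claim 6. For $S\subseteq V$ put
$$e_i(S)=\sum_{v\in S}e_{v,i},\qquad\varepsilon_i(S)=e_i(S)-\bar S.$$
Note that $\sum_i\varepsilon_i(S)=0$.

*Labels.* Let $s=k^{13}\tau$ and $\eta=n^{-10}$. There are at least $k^{2s}$ subsets $S\subseteq V$ of size $s$. Call $S$ *typical* if $\|\varepsilon_i(S)-\mathbb E\varepsilon_i\|\le k^2\sqrt s\log n$ for all $i$, where the mean is over a uniform $s$-subset. By Hoeffding's inequality for sampling without replacement, at least half of the subsets are typical.

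Fix coset representatives of $\mathbb Z^n+\mathbb Ru$ in $\mathcal M$. Write $e_i(S)$ as such a representative, plus an integral vector, plus $\theta u$ with $\theta\in[0,1)$. The label of $S$ records, for each $i$:

- the coset representative and $\lfloor\theta/\eta\rfloor$;
- the numbers $\lfloor a\varepsilon_i(S)/\eta\rfloor$ for $a\in Y$.

The rows of $Y$ are ordinary, so $|a\varepsilon_i(S)|\le sk^2\le n$. Hence there are at most $n^{12k(|Y|+1)}\le2^s$ labels.

Each $S$ has fewer than $4^s$ neighbours $S'$ with $|S\setminus S'|<s/\log n$. Colour the subsets with $4^s$ colours so that neighbours get different colours. At least
$$k^{2s}/(2\cdot8^s)\ge(C_0k\log s)^s$$
typical subsets share both their label and their colour.

*The group.* Apply Proposition 4 to these subsets and remove the common intersection. This leaves disjoint sets $P_1,\dots,P_k$, each of size at least $s/\log n\ge\tau$. For all $i,j$ we have
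$$\begin{gathered}e_i(P_j)-e_i(P_1)\in\mathbb Z^n+[-\eta,\eta]u,\\ \|\varepsilon_i(P_j)-\varepsilon_i(P_1)\|\le2k^2\sqrt s\log n,\\ |a\varepsilon_i(P_j)-a\varepsilon_i(P_1)|\le\eta\quad(a\in Y).\end{gathered}$$
Put $G=\bigcup_jP_j$ and $f_j=\sum_ie_i(P_{i+j})$, with indices modulo $k$. Then $\sum_jf_j=\sum_{v\in G}v$ and
$$f_j-\bar G=\sum_i\big(\varepsilon_i(P_{i+j})-\varepsilon_i(P_1)\big).\tag{5}$$
This gives (ii).

Since $\sum_ie_i(P_1)$ is integral, there are $t_j$ with $|t_j|\le k\eta$ and $f_j+t_ju\in\mathbb Z^n$. Summing over $j$ shows that $(\sum_jt_j)u$ is integral. As $u$ is primitive and $k^2\eta<1$, we get $\sum_jt_j=0$. This is (i).

The vector $f_j$ contains exactly one piece of each $v\in G$. So for $a\in Z(K)$, Claim 6 gives (iii) even without the terms $n^{-8}$. It also gives $af_j=0$ for $a\in J\setminus Y$. For $a\in Y$, equation (5) gives $|af_j|\le k\eta$.

Now let $a\in L_\tau(U\setminus R)$, and let $a^*\in Z(K)$ be its representative. The two rows agree on all circuits of $G$. Their difference is a combination of $J$ with coefficients at most $2k$ in absolute value. To see this, extend $J$ to a basis of $Z(v)$ for some $v\in V$ and use Claim 2(b). Therefore
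$$|(a-a^*)f_j|\le2k^2n\eta\le n^{-8},$$
and (iii) carries over from $a^*$ to $a$. ∎

We call $G$ a *group*, $u$ its *lead*, and the pairs $(f_j,t_j)$ its *variants*. The group is *safe* for the rows listed in (iii).

### 2.6 Assembling the Groups

A group may be negative on a row for which it is not safe. Such a row has high degree, so other groups can compensate, provided that its circuits are not left over. We ensure this by working in two rounds. Whenever we apply Claim 9, we draw the core conditioned on the event in that claim.

**First round.** Start with the pool $U$. While it has more than $k^{231}$ members, do the following.

1. Choose a subset $V$ of the pool with $|V|=k^{15}\tau_1=k^{123}$ and $\deg_V(a)\le k$ for all $a\in L_{\tau_1}(U)$.
2. Apply Claim 9 with $\tau=\tau_1$ and $R=V$, and remove the group from the pool.

The set $V$ exists. Indeed, the rows of $L_{\tau_1}(U)$ are ordinary, and a uniform choice fails for one such row with probability at most $\binom{\tau_1}{k}\tau_1^{-k}\le1/k!$.

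There are at most $N/\tau_1$ groups. Given the past, each core contains a fixed circuit with probability at most $2p$. By Chernoff bounds, we can fix an outcome in which

- every circuit lies in at most $k$ cores;
- every ordinary row $a$ is hit by at most $k(1+\deg_U(a)/\tau_1)$ cores.

Let $R_1$ be the final pool. Let $R$ consist of $R_1$ and of all groups whose lead lies in $R_1$. Then $|R|\le k^{231}(1+k^{124})\le k^{356}$.

**Second round.** Start with the pool $R_1$. While it has at least $k^{15}\tau_2=k^{41}$ members, take any subset $V$ of that size. Apply Claim 9 with $\tau=\tau_2$ and the fixed set $R$, and remove the group from the pool.

These cores avoid $R$. As before, we fix an outcome in which every ordinary row $a$ is hit by at most $k(1+\deg_{U\setminus R}(a)/\tau_2)$ of them. Let $R_2$ be the final pool, so $|R_2|<k^{41}$.

**Choosing variants.** Call a group *forced* if its lead lies in $R_2$. There are at most $k^{42}$ forced groups. All of them come from the first round and are contained in $R$.

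For a forced group, choose a variant with $t_j\ge0$, which exists by (i). For every other group, choose a variant uniformly and independently. Write $(f_G,t_G)$ for the chosen variant and $u_G$ for the lead. Put
$$f=\sum_Gf_G,\qquad\bar f=\sum_G\bar G=\frac1k\sum_{v\in U\setminus R_2}v.$$

**Claim 10.** *With positive probability, every row $a$ satisfies*
$$af\ge-n^{-7}\qquad\text{and}\qquad|af-a\bar f|\le\tfrac12a\bar f+\deg_U(a)+n^{-7}.\tag{6}$$

*Proof.* First let $a$ not be ordinary. We have $w(f-\bar f)=0$ and $\|f-\bar f\|\le nk^{64}$. Expanding $f-\bar f$ in the vectors $r_j$ of Claim 2(b) gives $|a(f-\bar f)|\le n^2k^{65}$. Since $a\bar f\ge n^4/k$, (6) holds.

Now let $a$ be ordinary, and put $D=\deg_U(a)$ and $D'=\deg_{U\setminus R}(a)$. Call $a(f_G-\bar G)$ the *deviation* of $G$. It has mean zero unless $G$ is forced. Each use of Hoeffding's inequality below fails with probability at most $2e^{-(\log n)^2/2}$, which allows a union bound over the ordinary rows.

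*Case 1: $D>\tau_1$.* Here $a\bar f\ge(D-k^{41})/k\ge D/(2k)$. We bound three kinds of deviations.

- In round $i$, at most $2kD/\tau_i$ groups are not safe for $a$. Their absolute deviations sum to at most $2k^{11}D/\sqrt{\tau_i}\le2D/k^2$.
- The forced groups contribute at most $k^{42}k^{64}\le D/k^2$.
- Every other group deviates by at most $\min(k^{64},\deg_G(a)+n^{-8})$. By Hoeffding's inequality, the sum of these deviations is at most $k^{32}\sqrt{D+1}\log n\le D/k^2$ in absolute value.

Thus $|af-a\bar f|\le6D/k^2\le\frac12a\bar f$, and (6) holds.

*Case 2: $D\le\tau_1$ and $D'>\tau_2$.* All groups of the first round are safe for $a$. The absolute deviations of the groups that are not safe sum to at most
$$2k^{11}D'/\sqrt{\tau_2}=2D'/k^2\le\tfrac12a\bar f.$$
Together with (iii), this gives the second inequality in (6).

The set $U\setminus R$ is partitioned into first-round groups that are not forced. Each has $\deg_G(a)\le k$. By Hoeffding's inequality, they contribute at least
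$$D'/k-\sqrt{(k+1)(D'+1)}\,\log n\ge D'/(2k)$$
to $af$. The remaining groups contribute at least $-2D'/k^2-n^{-7}$. So $af\ge0$.

*Case 3: $D\le\tau_1$ and $D'\le\tau_2$.* All groups are safe for $a$, and (6) follows by summing (iii). ∎

We can now prove the main result of this section.

*Proof of Theorem 3.* Fix variants as in Claim 10. By (i), the vector
$$y=f+\sum_Gt_Gu_G$$
is integral. We show that it satisfies (1).

Fix a row $a$. By Claim 1, $a\bar f\le ag/8$ and $au_G\le k\cdot ag/8$. If $t_G<0$, then $u_G\notin R_2$, and so $au_G\le k\cdot a\bar f$. There are at most $n$ groups, and therefore
$$af-n^{-6}a\bar f\le ay\le af+n^{-6}ag.$$

*Lower bound.* If $a\bar f\le n^2$, the first part of (6) gives $ay>-1$. Otherwise the second part gives $af\ge\frac12a\bar f-n-1$, and so $ay>0$. Since $ay$ is an integer, $ay\ge0$.

*Upper bound.* If $\deg_U(a)=0$, then $|ay|=|af|\le n^{-7}$, so $ay=0$. Otherwise $ag\ge8/k$. Then Claim 4 and (6) give
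$$ay\le\tfrac3{16}ag+\max(1,ag/4)+n^{-7}+n^{-6}ag<ag+1.$$
Hence $ay\le\lceil ag\rceil$.

*The value of $w$.* We have $wf=w\bar f$, which lies between $\delta/k^2$ and $n\delta/k$. Also $|wy-wf|\le n^{-7}\delta$. Thus $0<wy<wg$.

So $y$ satisfies (1), contrary to our assumption. This proves the theorem for $n>n_0$ with any $C\ge16$.

For $n\le n_0$, take $C>n_0$, so that $wg>n\delta$. Decompose $g$ into at most $n$ circuits as in Claim 1. Some term has $\lambda_v\,wv>\delta$, and hence $\lambda_v>1$. This circuit satisfies (1). ∎

## 3 Sensitivity of ILPs

We treat the change of the right-hand side as an additional column and apply Theorem 3 to an integral vector.

**Theorem 1 (restated).** *Let $A\in\mathbb Z^{m\times n}$ have rank $n$, and let $b,b'\in\mathbb Z^m$ be such that both ILPs have optimal solutions. Then $\operatorname{sens}(A,b,b',c)\le Cn^{1-\gamma}\|b-b'\|_1\operatorname{subDet}(A)$.*

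*Proof.* Assume $b\ne b'$, and let $x$ be optimal for $b$. Choose an optimal solution $x'$ for $b'$ that minimizes $\|x'-x\|_1$.

Let $\hat A$ consist of the rows of $(A\mid b-b')$ and the $n+1$ unit rows, and put $g=(x'-x,1)$. If $w$ is a unit row or its negative, expansion along the last column gives
$$\delta_w(\hat A)\le\|b-b'\|_1\operatorname{subDet}(A).$$

Suppose some $|x'_j-x_j|$ reaches the bound of Theorem 3 for $\hat A$, and let $y$ be the resulting vector. Since $g$ is integral, both $y$ and $g-y$ are non-zero and lie between $0$ and $g$ on every row of $\hat A$. One of them has last coordinate zero. Write it as $(q,0)$.

Let $s=b-Ax$ and $s'=b'-Ax'$. Each entry of $Aq$ lies between $0$ and the corresponding entry of $s-s'$. Hence $-s'\le Aq\le s$. So $x+q$ is feasible for $b$, and $x'-q$ is feasible for $b'$.

Optimality of $x$ and $x'$ gives $c^\top q=0$. Thus $x'-q$ is optimal for $b'$ and closer to $x$, a contradiction. Enlarging $C$ accounts for the dimension $n+1$. ∎

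Minors of all sizes are needed here. The sensitivity example of [5] is a square system of determinant one.

Theorem 3 also shows that a long integral vector of a cone is a sum of two non-zero integral vectors of that cone. This gives the following bound.

**Corollary 1.** *Let $A\in\mathbb Z^{m\times n}$ have rank $n$. Every Hilbert basis element $g$ of the cone $\{x:Ax\ge0\}$ satisfies $\|g\|_\infty\le Cn^{1-\gamma}\operatorname{subDet}_{n-1}(A)$.*

## 4 Proximity of ILPs

We first prove the bound for systems of inequalities. We then transfer it to the equality form used in [5].

### 4.1 Proximity of General ILPs

The next claim is where the integrality of $b$ enters.

**Claim 11.** *Let $b\in\mathbb Z^m$, $x\in\operatorname{Sol.int}(A,b,c)$, $z\in\operatorname{Sol.frac}(A,b,c)$ and $g=z-x$. Suppose $y\in\mathbb Z^n$ satisfies $(ay)(ag)\ge0$ and $|ay|\le\lceil|ag|\rceil$ for all rows $a$. Then $x+y\in\operatorname{Sol.int}(A,b,c)$.*

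*Proof.* Let $b_a$ be the right-hand side of row $a$. If $ag>0$, then $a(x+y)\le\lceil az\rceil\le b_a$. Otherwise $ay\le0$. So $x+y$ is feasible.

A row that is tight at $z$ has $ag\ge0$, and hence $ay\ge0$. So $z-\epsilon y$ is feasible for small $\epsilon>0$. Optimality of $z$ gives $c^\top y\le0$. ∎

**Theorem 2 (restated).** *Let $A\in\mathbb Z^{m\times n}$ have rank $n$, let $b\in\mathbb Z^m$, and let $\operatorname{Sol.int}(A,b,c)\ne\emptyset$. Then $\operatorname{prox}(A,b,c)\le Cn^{1-\gamma}\operatorname{subDet}(A)$. For every optimal vertex $z$ there is one $x\in\operatorname{Sol.int}(A,b,c)$ with $|w(z-x)|\le Cn^{1-\gamma}\delta_w(A)$ for all $w$.*

*Proof.* Let $z$ be any optimal fractional solution. Choose $x\in\operatorname{Sol.int}(A,b,c)$ so that $g=z-x$ minimizes $\sum_i\lfloor|g_i|\rfloor$.

Suppose $|g_j|>Cn^{1-\gamma}\operatorname{subDet}(A)$. Apply Theorem 3 to $A$ together with all unit rows, where $w$ is the $j$-th unit row with the sign of $g_j$. The parameter $\delta_w$ of this matrix is at most $\operatorname{subDet}(A)$. By Claim 11, the resulting point $x+y$ is optimal.

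For each $i$ we have $|g_i-y_i|\le|g_i|$ or $|g_i-y_i|<1$. So no term of the sum increases. The $j$-th term decreases, because $0<wy<wg$. This contradicts the choice of $x$.

Now let $z$ be a vertex, and let $I$ be the set of rows that are tight at $z$. Choose $x$ to minimize $\sum_{a\in I}a(z-x)$, which is a sum of non-negative integers.

If the second bound fails for some $w$, apply Theorem 3 with $w$ or $-w$. Again $x+y$ is optimal. All $a\in I$ have $ay\ge0$. One of these inequalities is strict, since $I$ has rank $n$ and $y\ne0$. So the sum decreases, a contradiction.

If $w$ is a unit row, then $\delta_w(A)\le\operatorname{subDet}_{n-1}(A)$. This gives the $\ell_\infty$-bound for vertices stated in the introduction. ∎

Taking $w=c^\top$ bounds the additive integrality gap by $Cn^{1-\gamma}\delta_{c^\top}(A)$.

### 4.2 Proximity of ILPs in Equality Form

**Corollary 2.** *Let $A\in\mathbb Z^{d\times n}$ have rank $d<n$. Suppose that the ILP*
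$$\min\{c^\top x\mid Ax=b,\ l\le x\le u,\ x\in\mathbb Z^n\}$$
*has an optimal solution, and that all finite entries of $l$ and $u$ are integers. Then its proximity is at most $C(n-d)^{1-\gamma}\operatorname{subDet}_d(A)$.*

*Proof.* Let $x_0$ be an integral solution, and let the columns of $W$ be a basis of the lattice $\mathbb Z^n\cap\ker A$. Substituting $x=x_0+W\xi$ gives a system of inequalities in $n-d$ variables with integral right-hand side.

Up to sign, the maximal minors of $W$ are the complementary maximal minors of $A$ divided by their gcd. So $\delta_w(W)\le\operatorname{subDet}_d(A)$ for every row $w$ of $W$. Now repeat the first part of the proof of Theorem 2, with the rows of $W$ in place of the unit rows. ∎

Hence the factor $n$ in the proximity bound of Cook et al. is asymptotically necessary only for fractional right-hand sides. Whether it can be replaced by a constant for integral right-hand sides remains open.
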